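# Testing the Weakest Link Is Exactly Optimal in Bayesian Constrained Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained best arm identification (BAI) with tests for feasibility, each arm has one performance test and $N$ feasibility tests, and a decision-maker chooses both an arm and a test on each round. Known guarantees are asymptotic or hold up to constant and logarithmic factors. We ask whether some rule for choosing the test is *exactly* optimal. We show that one is, when arms come from an unlimited library and each mean lies a margin $\Delta$ above or below its threshold: always sample the test that the current arm is most likely to fail. This rule, with explicit discarding thresholds, minimizes the expected number of samples among all $\delta$-correct algorithms, for every $N$, every $\delta$ and all prior probabilities. A one-line recursion gives the minimum. When the gaps are unknown and only bounded below by $\Delta$, the same algorithm is exactly minimax for a weighted sum of sample size and error probability. For $K$ non-identical arms whose tests must be certified individually, the rule yields an exactly optimal index policy.

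## 1 INTRODUCTION

Cai and Kandasamy (2025) introduced a version of BAI in which an arm's performance and its $N$ constraints are measured by separate experiments. A drug candidate, for example, has one assay for potency and others for toxicity and solubility. The new decision in this model is *which test* to run. Their algorithm alternates performance samples with samples of the constraint that looks most likely to be violated. It matches their lower bound up to constant and logarithmic factors as $\delta\to0$. They attribute the remaining terms to a cost of exploration.

We ask whether sampling the most suspicious test is only a good heuristic, or the best possible rule. Exact optimality requires a way to weigh instances against each other. We use the model in which Chandrasekaran and Karp (2014) solved the unconstrained problem: an unlimited library of arms with a two-point prior. We then extend the answer to a class of priors.

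*The **key challenge** is that an arm may be discarded at any time, so the order of the tests and the patience given to each must be chosen together.* Two natural approaches illustrate this.

First, consider settling the tests one after another, as feasibility-first and performance-first algorithms do. For noiseless tests this is optimal, with the order given by a classical ratio rule. For noisy tests it pays for high confidence in one property of an arm that a few samples of another test would have discarded.

Second, consider cutting the tests into small pieces and ordering the pieces by the ratio rule. The ratios are no longer fixed. The further an arm has advanced, the more it costs to replace, and the more bad outcomes we should tolerate. Reordering the pieces thus changes their costs and failure probabilities.

Our **main contributions** are:

*1. An exact lower bound.* We define a complexity $\mathcal C(\delta)$ by a scalar recursion. Every $\delta$-correct algorithm needs $\mathcal C(\delta)$ samples in expectation, however it interleaves arms and tests (Theorem 1).

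*2. An algorithm that attains it.* The algorithm treats performance as one more test and always samples the current arm's *weakest link*. It uses exactly $\mathcal C(\delta)$ samples in expectation. It is also exactly minimax, in penalized form, over libraries with unknown and unequal gaps of at least $\Delta$ (Theorem 2).

*3. Finitely many arms.* Suppose $K$ arms have their own priors, margins and values, and each test of the recommended arm must be certified. It is exactly optimal to sample the weakest link of the arm with the highest index (Theorem 3).

### Related Work

Katz-Samuels and Scott (2019) study feasible BAI when all attributes of an arm are observed together. Cai and Kandasamy (2025) separate the tests, and Mukherjee and Moharir (2026) study a related fixed-budget model. Concentrating on the most suspicious coordinate appears in Kano et al. (2019) and Kaufmann, Koolen and Garivier (2018). The guarantees in these works are asymptotic or order-wise.

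The closest work to ours is Chandrasekaran and Karp (2014). They find a heavy coin with the fewest expected flips, using the index theorem of Dumitriu, Tetali and Winkler (2003). Related search problems appear in Lai et al. (2011) and arXiv:2612.41060. Jamieson, Haas and Recht (2016) treat unknown parameters up to logarithmic factors. All of these have one distribution per arm, so there is no test to choose. They do allow asymmetric distributions, which we do not.

With a choice of test, an arm becomes a *bandit superprocess*, and index policies are in general suboptimal. Whittle (1980) gave a sufficient condition for their optimality. Recent work proves approximation guarantees without it (Chawla et al. 2024). We prove that Whittle's condition holds in the setting of Theorem 3, and then use his argument.

For the ratio rule and its extension to shallow series-parallel systems, see Butterworth (1972) and Boros and Ünlüyurt (2000). Shahmoradi and Ünlüyurt (2018) use repeated unreliable tests to locate a known failure. Jacka, Warren and Windridge (2011) and Gross (2022) find optimal rules for evaluating majority and OR from gradually revealed bits. Gross's rule resembles ours, but his evaluation is error-free and has no option to discard. Our passage from a penalized risk to a fixed confidence follows Wald and Wolfowitz (1948).

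## 2 PROBLEM SETUP

Each arm $i=1,2,\dots$ has $N+1$ distributions on $[0,1]$ with means $\mu_{i,0},\dots,\mu_{i,N}$. Test $0$ measures performance. The arm is feasible if $\mu_{i,\ell}<\frac12$ for all $\ell\in[N]$. It is *good* if it is feasible and $\mu_{i,0}>\frac12$.

We round an observation $X$ to a *pass* or a *fail*. It is a pass with probability $X$ if $\ell=0$, and with probability $1-X$ otherwise. Let $v_{i,\ell}$ be the resulting pass probability. We call a test *satisfied* if $v_{i,\ell}>\frac12$ and *violated* otherwise. An arm is good exactly when all its tests are satisfied.

Arms are drawn i.i.d. from a *library* $\nu$. Fix $\Delta\in(0,\frac12)$ and $\pi_0,\dots,\pi_N\in(0,1)$, and write $u_\pm=\frac12\pm\Delta$.

- The class $\mathcal P$ contains all libraries in which $v_{i,0},\dots,v_{i,N}$ are independent, $|v_{i,\ell}-\frac12|\ge\Delta$ almost surely, and test $\ell$ is satisfied with probability at least $\pi_\ell$.
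- The *two-point library* $\nu^\circ\in\mathcal P$ has Bernoulli observations, with $v_{i,\ell}=u_+$ with probability $\pi_\ell$ and $v_{i,\ell}=u_-$ otherwise. Its good arms are exactly its best feasible arms.

An algorithm may randomize. It samples one pair $(i,\ell)$ per round, stops after $\tau$ rounds, and recommends an arm. Let $\mathrm{err}$ be the probability that this arm is not good. The algorithm is *$\delta$-correct* if $\mathrm{err}\le\delta$. Both $\mathrm{err}$ and $\mathbb E[\tau]$ include the draw of the arms.

## 3 LOWER BOUND

We first define the complexity of the problem. Let $r=u_+/u_-$. The *level* of test $\ell$ of an arm starts at $x^0_\ell=\log_r\frac{\pi_\ell}{1-\pi_\ell}$. It rises by one after a pass and falls by one after a fail. Under $\nu^\circ$, a test at level $x$ is satisfied with posterior probability
$$p(x)=\frac1{1+r^{-x}}.$$
The *weakest link* of an arm is its test of lowest level, with ties broken by index.

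A *hurdle of depth* $a\ge1$ samples one test until its level has risen by $1$ or fallen by $a$. In the first case the hurdle is cleared, and in the second the arm is discarded. Suppose the pass probability is $v\neq\frac12$, and let $\omega=v/(1-v)$. The gambler's ruin formulas give the clearing probability and the expected length:
$$q_v(a)=1-\frac1{1+\omega+\dots+\omega^a},\qquad t_v(a)=\frac{(a+1)q_v(a)-a}{2v-1}.\tag{1}$$
Write $q_\pm,t_\pm$ for $v=u_\pm$. For a test at level $x$, these quantities become
$$q(x,a)=p(x)q_+(a)+(1-p(x))q_-(a),\qquad t(x,a)=p(x)t_+(a)+(1-p(x))t_-(a).$$

Starting from $x^0=(x^0_0,\dots,x^0_N)$, repeatedly raise the weakest link by one. Let $\ell_k$ be the test raised at step $k$, let $s_k$ be its level before the step, and let $x^k$ be the resulting vector. Define
$$\epsilon_k=1-\prod_{\ell=0}^Np(x^k_\ell),\qquad C_0=0,\qquad C_k=\min_{a\ge1}\frac{C_{k-1}+t(s_k,a)}{q(s_k,a)}.\tag{2}$$
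Let $a_k$ be the smallest minimizer. Intuitively, $C_k$ is the cost of producing one arm that has cleared $k$ hurdles.

The errors $\epsilon_k$ decrease strictly to $0$. For $\delta\in(0,\epsilon_0]$, let $\mathcal C(\delta)$ be the linear interpolation of the points $(\epsilon_k,C_k)$. For $\kappa>0$, let
$$\lambda(\kappa)=\min_{k\ge0}\,(C_k+\kappa\epsilon_k).$$

**Theorem 1.** *On $\nu^\circ$, every algorithm satisfies $\mathbb E[\tau]+\kappa\,\mathrm{err}\ge\lambda(\kappa)$ for all $\kappa>0$. For $\delta\in(0,\epsilon_0]$, every $\delta$-correct algorithm satisfies*
$$\mathbb E[\tau]\ge\mathcal C(\delta).$$

For $\delta\ge\epsilon_0$ no samples are needed. The Appendix contains all proofs.

## 4 ALGORITHM AND UPPER BOUND

Our algorithm sends the arms, one at a time, over the same $m$ hurdles.

> **Algorithm 1**
>
> **Input:** $m\ge0$ and the pairs $(\ell_k,a_k)$ from (2).
>
> For $i=1,2,\dots$:
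> 1. For $k=1,\dots,m$, run a hurdle of depth $a_k$ on $(i,\ell_k)$. If it is not cleared, move to the next arm.
> 2. If all $m$ hurdles are cleared, return $i$.

During hurdle $k$, test $\ell_k$ stays at or below level $s_k$. Hence every sample goes to a test of lowest level in the current arm. The sequence of hurdles does not depend on $\delta$, which only determines where the sequence ends.

### Upper bound

**Theorem 2.**

(i) *On $\nu^\circ$, Algorithm 1 has $\mathbb E[\tau]=C_m$ and $\mathrm{err}=\epsilon_m$. Randomizing between two consecutive values of $m$ gives a $\delta$-correct algorithm with $\mathbb E[\tau]=\mathcal C(\delta)$.*

(ii) *On every $\nu\in\mathcal P$, Algorithm 1 has $\mathrm{err}\le\epsilon_m$. If $m$ attains the minimum in $\lambda(\kappa)$, it also has $\mathbb E[\tau]+\kappa\,\mathrm{err}\le\lambda(\kappa)$. Consequently,*
$$\min_{\text{algorithms}}\ \max_{\nu\in\mathcal P}\ \big(\mathbb E[\tau]+\kappa\,\mathrm{err}\big)=\lambda(\kappa).$$

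Part (ii) needs an argument, because a larger gap on a violated test can make a hurdle last longer.

Let $d=2\Delta\log r$, the KL divergence between the two Bernoulli laws.

**Corollary 2.1.** *Fix $N,\Delta,\pi$. As $\delta\to0$,*
$$\mathcal C(\delta)=\frac{N+1}{d}\log\frac1\delta+O(1).$$
*With the least $m$ such that $\epsilon_m\le\delta$, Algorithm 1 is $\delta$-correct and has $\mathbb E[\tau]\le\mathcal C(\delta)+O(1)$, uniformly over $\mathcal P$.*

The leading term is the cost of verifying one good arm. The remainder is the cost of exploration in this model, and (2) computes it exactly.

### Finitely many arms

Now take $K$ independent two-point arms. Arm $i$ has its own margin $\Delta_i$, priors $\pi_{i,\ell}$, and value $w_i\ge0$, measured in samples. As in Cai and Kandasamy's feasibility subroutine, tests are certified individually and then closed. Here test $(i,\ell)$ is *closed* when its passes exceed its fails by a prescribed integer $b_{i,\ell}\ge0$.

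An algorithm may sample any open test. It may recommend an arm whose tests are all closed, or return $K+1$. Its utility is $w_i-\tau$ if it recommends a good arm $i$, and $-\tau$ otherwise. Maximizing expected utility is the same as minimizing simple regret plus sample size.

Let $\bar w_i$ be $w_i$ times the posterior probability that arm $i$ is good once all its tests are closed. List the unit rises in level that arm $i$ still needs, in increasing order of starting level. Run recursion (2) on this list, with margin $\Delta_i$, and call the last value $C^{(i)}$. The *index* of the arm is
$$I_i=\bar w_i-C^{(i)}.$$

**Theorem 3.** *The following policy maximizes expected utility. Take an arm $i$ of highest current index. If $I_i\le0$, return $K+1$. Otherwise, return $i$ if all its tests are closed, and sample its lowest open test if they are not.*

**Proof sketch of Theorems 1 and 3.** We study a single arm that may be discarded for free. We first prove that the lower of two hurdles should come first, even when both depths are re-optimized. The depths move with the hurdles in one case of this exchange and stay in place in the other. This settles the order of hurdles, but an algorithm need not use hurdles at all. We therefore show, by a minimum principle, that no single sample of another test improves on the weakest link. Summing the single-arm values over the library gives Theorem 1, and combining them by Whittle's formula gives Theorem 3.

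## 5 NUMERICAL EXAMPLE

Let $N=1$ and $\Delta=\frac14$, so that the means are $0.25$ and $0.75$. Let $\pi_0=\frac14$ and $\pi_1=\frac34$. Evaluating (2) gives the following values.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| test $\ell_k$ | 0 | 0 | 0 | 1 | 0 | 1 | 0 | 1 |
| depth $a_k$ | 1 | 1 | 2 | 3 | 4 | 4 | 5 | 5 |
| error $\epsilon_k$ | .625 | .438 | .325 | .190 | .132 | .070 | .047 | .024 |
| samples $C_k$ | 2.67 | 7.33 | 11.73 | 17.15 | 20.90 | 24.95 | 27.80 | 30.72 |

High performance is the rarer property, so the optimal algorithm starts as performance-first. It alternates once the two posteriors meet, and it grows more patient as the arm advances. At $\delta=\epsilon_8$, the leading term of Corollary 2.1 is about $13.5$, less than half of the true optimum.

## 6 CONCLUSION

Sampling the weakest link is exactly optimal at every confidence level in the two-point model, and exactly minimax in penalized form under a margin condition. Our proofs use independent tests and a symmetric margin shared by the tests of an arm. We do not determine the optimal rule for Gaussian observations, or when the tests of one arm are known to have different margins or prices.

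# Appendix

## A Notation Table

Throughout, "increasing" and "decreasing" are meant weakly, and $z^+=\max(z,0)$.

| Symbol | Definition | Meaning |
|---|---|---|
| $u(x)$ | $u_-+2\Delta p(x)$ | probability of a pass at level $x$ |
| $\gamma(x)$ | $p(x)/p(x+1)$ | ratio of successive posteriors |
| $S_v(a)$ | $t_v(a)/(1-q_v(a))$ | samples per discard, written $S_\pm$ for $v=u_\pm$ |
| $S(x,a)$ | $t(x,a)/(1-q(x,a))$ | the same at level $x$ |
| $f_{x,a}(U)$ | $q(x,a)U-t(x,a)$, with $f_{x,0}=0$ | value of a hurdle followed by a prize $U$ |
| $T_xU$ | $\max_{a\ge0}f_{x,a}(U)$ | the same with the best depth |
| $F_x(C)$ | $\min_{a\ge1}(C+t(x,a))/q(x,a)$ | one step of (2) |

## B Proof of lower bound (Theorem 1)

**Preliminaries.** Under $\nu^\circ$, the posterior factorizes over arms and tests for any sampling rule. Bayes' rule gives
$$\gamma(x)=\frac{u(x)}{u_+}=p(x)+\frac{1-p(x)}r,\qquad (1-u(x))\,\gamma(x-1)=u_-.\tag{3}$$
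In particular, $u$ and $\gamma$ are increasing.

**Lemma 4.**

(a) *$q_v(a)$ and $S_v(a)$ increase in $v$ and in $a$. The ratio $t_v(a)/q_v(a)$ decreases in $v$.*

(b) *$q(x,a)$ and $S(x,a)$ increase in $x$ and in $a$. Also $S(x,a)\ge S_-(a)$, and $t(x,a)\to\infty$ as $a\to\infty$.*

(c) *$q(x,a)=\gamma(x)q_+(a)$. There are a decreasing function $\beta$ and an increasing function $h$ such that*
$$f_{x,a}(U)=\gamma(x)\big[q_+(a)U-t_+(a)-\beta(x)h(a)\big].$$

(d) *If $Z\ge T_xU$, then $Z\ge-1+u(x)U+(1-u(x))\,T_{x-1}Z$.*

*Proof.* (a) The claim for $q_v$ is clear from (1), which also gives
$$S_v(a)=(1+\omega)\sum_{j=0}^{a-1}(a-j)\omega^j,\qquad \frac{t_v(a)}{q_v(a)}=\Big(1+\frac1\omega\Big)\frac{\sum_{j=0}^{a-1}(a-j)\omega^j}{\sum_{j=0}^{a-1}\omega^j}.$$
The last fraction is a weighted mean of $a-j$ whose weights shift to larger $j$ as $\omega$ grows. The cases $v\in\{0,1\}$ are understood as limits.

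(b) Both $q$ and $t$ increase in $a$, hence so does $S$. The ratio $S(x,a)$ is a weighted mean of $S_-(a)\le S_+(a)$, and the weight on $S_+$ increases with $p(x)$. Likewise $q(x,a)$ increases with $p(x)$. By (1), $q_-=q_+/r$, so $t_-(a)\ge a(1-q_-(a))\ge a(1-1/r)$.

(c) The first claim follows from $q_-=q_+/r$ and (3). The formula holds with $\beta(x)=1-p(x+1)$ and $h=rt_--t_+$. Let $Y_n$ be passes minus fails after $n$ samples, and let $\sigma_a$ be the length of the hurdle. Changing measure from $u_-$ to $u_+$ gives
$$h(a)=\mathbb E_+\sum_{0\le n<\sigma_a}\big(r^{1-Y_n}-1\big).$$
The summands are positive because $Y_n\le0$, and $\sigma_a$ increases in $a$.

(d) Fix $a\ge1$ and condition on the first sample. After a fail, the walk must clear a hurdle of depth $a-1$ at level $x-1$, and it then starts afresh. So $f_{x,a}(U)$ is the fixed point of
$$\Phi_a(Z)=-1+u(x)U+(1-u(x))f_{x-1,a-1}(Z).$$
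This map is affine with slope in $[0,1)$. Hence $Z\ge f_{x,a}(U)$ implies $Z\ge\Phi_a(Z)$. Now maximize over $a$. ∎

By (b), the extrema defining $T_x$ and $F_x$ are attained. The map $T_x$ is increasing, convex and $1$-Lipschitz, with $T_x0=0$. For $C\ge0$,
$$T_xU\le C\iff U\le F_x(C).\tag{4}$$

**Strategy.** Lemma 5 orders two hurdles. Lemmas 6 and 7 describe the value of sampling only the weakest link. Lemma 8 shows that no other sample improves it.

### B.1 Exchanging two hurdles

**Lemma 5.** *If $x\le y$, then $T_xT_yU\ge T_yT_xU$.*

*Proof.* We may assume that the right side is positive. It then equals $f_{y,a}(f_{x,b}(U))$ for some $a,b\ge1$.

*Case (A): $b\le a$.* Let the depths move with the hurdles. By Lemma 4(b),
$$f_{x,b}(f_{y,a}(U))-f_{y,a}(f_{x,b}(U))=(1-q(x,b))(1-q(y,a))\big[S(y,a)-S(x,b)\big]\ge0.$$

*Case (B): $b>a$.* Leave the depths in place. By Lemma 4(c),
$$f_{x,a}(f_{y,b}(U))-f_{y,a}(f_{x,b}(U))=t(y,a)-t(x,a)+\gamma(x)\gamma(y)q_+(a)\big[\beta(x)-\beta(y)\big]h(b).$$
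The right side increases in $b$, and it is nonnegative at $b=a$ by Case (A). ∎

### B.2 A single arm

A *stack* is an increasing sequence $s=(s_1,s_2,\dots)$ in $(-\infty,\infty]$, with *top* $s_1$. It is *empty* if $s_1=\infty$. We compare stacks entrywise. We write $s\ominus y$ and $s\oplus y$ for the stacks with one copy of $y$ deleted and inserted. Note that $s\oplus y'\le s\le s\ominus y$.

The stack of an arm with levels $(x_\ell)$ lists all the numbers $x_\ell+j$, $j\ge0$, with multiplicity. For a fresh arm it is the sequence $(s_k)$ of Section 3. Sampling a test at level $y$ changes $s$ to $s\ominus y$ with probability $u(y)$, and to $s\oplus(y-1)$ otherwise. By telescoping, the arm is good with posterior probability
$$P(s)=\prod_k\gamma(s_k).$$
By (3), each such move preserves $P$ in expectation.

Sampling the weakest link defines a Markov chain on stacks. Its two moves and its transition operator are
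$${\uparrow}s=s\ominus s_1,\qquad{\downarrow}s=s\oplus(s_1-1),\qquad \mathsf Mg(s)=u(s_1)g({\uparrow}s)+(1-u(s_1))g({\downarrow}s).$$
The empty stack is absorbing. Fix $\lambda\ge0$. We use two types of reward $G$ for accepting the arm.

- **Type I**, on stacks with finite entries: $G(s)=\kappa P(s)-c$, where $c=\kappa-\lambda$.
- **Type II**, on stacks with finitely many finite entries: $G=\lambda$ on the empty stack and $G=-\infty$ elsewhere.

Type II is used only for Theorem 3. Let $W_0=G^+$ and $W_{n+1}=\max\{G^+,\mathsf MW_n-1\}$. These functions increase to a limit $W$ with values in $[0,\lambda]$, and
$$W=\max\{G^+,\ \mathsf MW-1\}.\tag{5}$$
Let $R=W-G\ge0$, and call $s$ *accepting* if $R(s)=0$.

**Lemma 6.** *$W$ is increasing and $R$ is decreasing in $s$. For nonempty $s$,*
$$W(s)=\max\{G^+(s),\ T_{s_1}W({\uparrow}s)\}.\tag{6}$$

*Proof.* The maps $\uparrow$ and $\downarrow$ are increasing, ${\downarrow}s\le{\uparrow}s$, and $u$ is increasing. So $\mathsf M$ preserves increasing functions, and likewise decreasing ones. Since $G^+$ is increasing, so is $W$.

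For Type I we have $\mathsf MG=G$. Hence $R_n=W_n-G$ satisfies $R_0=(-G)^+$ and $R_{n+1}=\max\{R_0,\mathsf MR_n-1\}$, and $R$ is decreasing. For Type II, $R$ is $0$ on the empty stack and $\infty$ elsewhere.

By (5), $W$ minus the number of steps is a supermartingale along the chain. Stopping it at the end of a hurdle proves "$\ge$" in (6).

For the converse, suppose $W(s)>G^+(s)$. Let $a\le\infty$ be the least number of $\downarrow$ moves from $s$ after which $W=G^+$. The supermartingale is a martingale until the chain reaches ${\uparrow}s$ or ${\downarrow}^as$. As $W$ is bounded, this takes finite expected time, so $a<\infty$ by Lemma 4(b). Since $R({\downarrow}^as)\ge R(s)>0$, we must have $W({\downarrow}^as)=0$. Optional stopping gives $W(s)=f_{s_1,a}(W({\uparrow}s))$. ∎

Let $n(s)$ be the least number of $\uparrow$ moves from $s$ after which $W=G^+$. It is finite, because by (6) each of these moves raises $W$ by at least $1$.

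For Type I and any entry $y$ of $s$, we have $P(s\ominus y)=P(s)/\gamma(y)$. Lemma 4(c) then gives
$$f_{y,a}(G(s\ominus y))-G(s)=(1-q(y,a))\big(c-S(y,a)\big)-\kappa(1-q_+(a))P(s).\tag{7}$$

**Lemma 7.** *$W(s)\ge T_yW(s\ominus y)$ for every finite entry $y$ of $s$.*

*Proof.* Let $x=s_1$ and $s'=s\ominus y$. We use induction on $n(s')$. If $y=x$, the claim follows from (6). So let $y>x$, in which case $s'$ has top $x$.

Suppose $n(s')=0$. We may assume $T_yW(s')>G^+(s)$. Then $W(s')=G(s')>0$, so the reward has Type I, and $T_yW(s')=f_{y,a}(G(s'))$ for some $a\ge1$. The right side of (7) is positive, so $c>S(y,a)$. By Lemma 4(b), replacing $y$ by $x$ can then only increase that side. Hence $T_yW(s')\le f_{x,a}(G({\uparrow}s))\le W(s)$.

Suppose $n(s')>0$. Apply (6), Lemma 5, the induction hypothesis for ${\uparrow}s$, and (6) again:
$$T_yW(s')=T_yT_xW({\uparrow}s')\le T_xT_yW\big(({\uparrow}s)\ominus y\big)\le T_xW({\uparrow}s)\le W(s).\qquad∎$$

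**Lemma 8 (weakest link).** *For every finite entry $y$ of $s$,*
$$W(s)\ge-1+u(y)\,W(s\ominus y)+(1-u(y))\,W(s\oplus(y-1)).$$

*Proof.* Fix $y$. For each stack $s$ containing $y$, let $D(s)$ be the left side minus the right side. Write $x=s_1$, $s^{\rm p}=s\ominus y$ and $s^{\rm f}=s\oplus(y-1)$. If $x=y$, then $D(s)\ge0$ by (5). So let $x<y$.

*Case (A): $s^{\rm p}$ is accepting.* As $s^{\rm p}$ is nonempty, the reward has Type I. Since $G$ is preserved in expectation,
$$D(s)=R(s)+1-(1-u(y))R(s^{\rm f}).$$
By (5) and $R\ge0$, we have $R(s)+1\ge(1-u(x))R({\downarrow}s)$. Also $u(x)\le u(y)$ and ${\downarrow}s\le s^{\rm f}$. Lemma 6 gives $D(s)\ge0$.

In the remaining cases $s^{\rm p}$ is not accepting. Since $s^{\rm f}\le s^{\rm p}$, neither is $s^{\rm f}$.

*Case (B): $W(s^{\rm f})=0$ or $y-1\le x$.* We claim that $W(s^{\rm f})\le T_{y-1}W(s)$. This is clear if $W(s^{\rm f})=0$. Otherwise $W(s^{\rm f})>G^+(s^{\rm f})$, the top of $s^{\rm f}$ is $y-1$, and ${\uparrow}s^{\rm f}=s$, so the claim follows from (6). By Lemma 7, we may apply Lemma 4(d) at level $y$ with $Z=W(s)$ and $U=W(s^{\rm p})$. This gives $D(s)\ge0$.

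*Case (C): $W(s^{\rm f})>0$ and $x<y-1$.* Now $W(s^{\rm p})\ge W(s^{\rm f})>0$ and neither stack is accepting. So $W=\mathsf MW-1$ at both, while $W\ge\mathsf MW-1$ at $s$. All three stacks have top $x$. A move at the top commutes with deleting $y$ and with inserting $y-1$. Therefore $D(s)\ge\mathsf MD(s)$.

To finish, start the chain in Case (C) and run it until it leaves that case. The stack contains $y$ throughout. The bounded quantity $W(s^{\rm f})$ has drift $+1$ per step, so the exit time has finite mean. Until then $D$ is a bounded supermartingale, and at the exit it is nonnegative by the other cases. Hence $D(s)\ge0$. ∎

### B.3 The library

**Lemma 9.** *The slopes $\rho_k=(C_k-C_{k-1})/(\epsilon_{k-1}-\epsilon_k)$ increase in $k$.*

*Proof.* For $C\ge0$, let
$$g(x,C)=\frac{F_x(C)-C}{1/\gamma(x)-1}=\min_{a\ge1}\ \frac{1-\gamma(x)q_+(a)}{(1-\gamma(x))\,q_+(a)}\,\big(C+S(x,a)\big).$$
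Both factors increase in $x$, so $g$ does too. Write $P_k=1-\epsilon_k$ and $\gamma=\gamma(s_k)$, so that $P_{k-1}=\gamma P_k$. The map $F_{s_k}$ is a minimum of affine maps with slopes at least $1/\gamma$. Hence
$$\rho_{k+1}=\frac{g(s_{k+1},C_k)}{P_k}\ge\frac{g(s_k,C_k)}{P_k}=\frac{F_{s_k}(C_k)-F_{s_k}(C_{k-1})}{P_k(1/\gamma-1)}\ge\frac{C_k-C_{k-1}}{P_k(1-\gamma)}=\rho_k.\qquad∎$$

*Proof of Theorem 1.* The minimum in $\lambda(\kappa)$ exists because $C_k\ge k$. Use the Type I reward with $\lambda=\lambda(\kappa)$. Let $s$ be the stack of a fresh arm and let $k=n(s)$. By (6),
$$W(s)=T_{s_1}\cdots T_{s_k}(\lambda-\kappa\epsilon_k)^+.$$
Since $(\lambda-\kappa\epsilon_k)^+\le C_k$, repeated use of (4) gives $W(s)=0$.

Take any algorithm with $\mathbb E[\tau]<\infty$. Let $V_n$ be the sum of $W$ over the stacks of all arms after $n$ rounds. Untested arms contribute $0$, so the sum is finite and $V_0=0$. By Lemma 8, $V_n-n$ is a supermartingale with bounded increments. Since $W\ge G^+$, the sum $V_\tau$ is at least the reward $G$ of the recommended arm. Therefore
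$$\mathbb E[\tau]\ge\mathbb E[V_\tau]\ge\lambda(\kappa)-\kappa\,\mathrm{err}.$$

Finally, let $\epsilon_k\le\delta\le\epsilon_{k-1}$ and choose $\kappa=\rho_k$. By Lemma 9, both $k-1$ and $k$ attain $\lambda(\kappa)$. So a $\delta$-correct algorithm has $\mathbb E[\tau]\ge\lambda(\kappa)-\kappa\delta=\mathcal C(\delta)$. ∎

## C Proof of upper bound (Theorem 2)

### C.1 The two-point library

Algorithm 1 with $m$ hurdles repeats i.i.d. trials. Each trial produces an arm that has cleared $m-1$ hurdles and then runs hurdle $m$. By induction, a trial has expected length $C_{m-1}+t(s_m,a_m)$. It succeeds with probability $q(s_m,a_m)$. Wald's identity gives $\mathbb E[\tau]=C_m$. The returned arm has levels $x^m$, so $\mathrm{err}=\epsilon_m$. Both quantities are linear under randomization of $m$. This proves (i).

### C.2 Libraries with a margin

The case $m=0$ is immediate, so let $m\ge1$. By Lemma 9, every such $m$ attains $\lambda(\kappa)$ for some $\kappa$. Fix such a $\kappa$, and let $c=\kappa-\lambda(\kappa)$.

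**Lemma 10.** *$a_1\le\dots\le a_m$ and $c\ge S_-(a_m)$.*

*Proof.* By (2), $f_{s_k,a}(C_k)\le C_{k-1}$ for all $a\ge1$, with equality at $a_k$. So $a_k$ maximizes
$$q_+(a)C_k-t_+(a)-\beta(s_k)h(a).$$
Passing from $k$ to $k+1$ adds a strictly increasing function of $a$ to this objective. Hence $a_{k+1}\ge a_k$.

Let $s$ be the stack of $x^{m-1}$. By the choice of $m$, we have $G({\uparrow}s)=C_m$ and $G(s)\le C_{m-1}=f_{s_m,a_m}(C_m)$. So (7) is nonnegative for hurdle $m$, which forces $c\ge S(s_m,a_m)\ge S_-(a_m)$. ∎

Send one arm from $\nu\in\mathcal P$ over the hurdles. Let $\sigma$ be the number of samples it receives. Let $A$ be the probability that it clears all hurdles, and let $Q$ be the probability that it does so and is good. Then $\mathbb E[\tau]=\mathbb E[\sigma]/A$ and $\mathrm{err}=1-Q/A$. Part (ii) is thus equivalent to
$$\frac AQ\le\frac1{1-\epsilon_m}\qquad\text{and}\qquad\frac{\mathbb E[\sigma]+cA}{Q}\le\kappa.\tag{8}$$
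By (i), both are equalities for $\nu^\circ$. We show in two steps that $\nu^\circ$ maximizes both left sides.

*Step 1: violated tests.* Raise the pass probability of every violated test to $u_-$. This keeps the tests independent, leaves $Q$ unchanged, and does not decrease $A$. We show that it does not decrease $\mathbb E[\sigma]+cA$.

Condition on the pass probabilities. The conditional value of $\mathbb E[\sigma]+cA$ is $L_0$, where
$$L_m=c,\qquad L_{k-1}=t_v(a_k)+q_v(a_k)L_k,$$
and $v$ is the pass probability of test $\ell_k$. Let $L_k'$ denote the values after the change.

After the change, all pass probabilities are at least $u_-$, so Lemma 4(a) gives $t_v(a_k)\ge(1-q_v(a_k))S_-(a_k)$. Backward induction with Lemma 10 then yields $L'_k\ge S_-(a_k)$ for $1\le k\le m$.

Now suppose $L_k\le L'_k$. If test $\ell_k$ is satisfied, then $L_{k-1}\le L'_{k-1}$ at once. If it is violated, with $v\le u_-$, then by Lemma 4(a),
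$$L_{k-1}\le L_k'-(1-q_v(a_k))\big(L_k'-S_v(a_k)\big)\le L_k'-(1-q_-(a_k))\big(L_k'-S_-(a_k)\big)=L'_{k-1}.$$
Hence $L_0\le L'_0$.

*Step 2: satisfied tests.* Now every violated test has pass probability $u_-$. Let $v_\ell$ be the pass probability of test $\ell$, and let $\psi_\ell(v)=\prod_{k\le m:\,\ell_k=\ell}q_v(a_k)$. By independence,
$$Q=\prod_\ell\mathbb E\big[\psi_\ell(v_\ell)\mathbf 1\{v_\ell\ge u_+\}\big].$$
Similarly, $A$ has the form $\prod_\ell\mathbb E[\varphi_\ell(v_\ell)]$, and so does the expected number of samples spent in any one hurdle. In each case $\varphi_\ell$ is obtained from $\psi_\ell$ by deleting some factors and replacing at most one factor $q_v(a_k)$ by $t_v(a_k)$.

By Lemma 4(a), $\varphi_\ell/\psi_\ell$ is decreasing and $\psi_\ell$ is increasing. Therefore
$$\frac{\mathbb E[\varphi_\ell(v_\ell)]}{\mathbb E[\psi_\ell(v_\ell)\mathbf 1\{v_\ell\ge u_+\}]}\le\frac{\varphi_\ell(u_+)}{\psi_\ell(u_+)}+\frac{1-\pi_\ell}{\pi_\ell}\cdot\frac{\varphi_\ell(u_-)}{\psi_\ell(u_+)},$$
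with equality for $\nu^\circ$. So $\nu^\circ$ maximizes both $A/Q$ and $\mathbb E[\sigma]/Q$ among these libraries. Since $c>0$, this proves (8). ∎

### C.3 Proof of Corollary 2.1

All coordinates of $x^k$ equal $k/(N+1)+O(1)$. Hence $\log(1/\epsilon_k)=\frac{k}{N+1}\log r+O(1)$, and $1-p(s_k)$ decays geometrically. It suffices to show that $C_k=\frac k{2\Delta}+O(1)$. Below, $\zeta\in(0,1)$ is a suitable constant.

For the upper bound, use depth $k$ at step $k$. By (1), $t_+(k)\le\frac1{2\Delta}$ and $t_-(k)\le\frac k{2\Delta}$. So $t(s_k,k)\le\frac1{2\Delta}+O(\zeta^k)$ and $1/q(s_k,k)=1+O(\zeta^k)$. Unrolling (2) gives
$$C_k\le\sum_{j=1}^k t(s_j,j)\prod_{i\ge j}q(s_i,i)^{-1}\le\frac k{2\Delta}+O(1).$$

For the lower bound, write $a=a_k$. By (2) and (1),
$$C_k-C_{k-1}\ge p(s_k)\big[(1-q_+(a))C_{k-1}+t_+(a)\big]=\frac{p(s_k)}{2\Delta}\Big[1+(1-q_+(a))(2\Delta C_{k-1}-a-1)\Big].$$
The last product is negative only if $a+1>2\Delta(k-1)$. It is then at least $-(a+1)r^{-a}=-O(\zeta^k)$. Summing over $k$ gives the claim.

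Finally, Theorem 2(ii) with $\kappa=\rho_m$ gives $\mathbb E[\tau]\le C_m+\rho_m\epsilon_m$ on all of $\mathcal P$. Here $C_m=\mathcal C(\delta)+O(1)$. By Lemma 9, $\rho_m\epsilon_m\le2\big(\mathcal C(\epsilon_m/2)-\mathcal C(\epsilon_m)\big)=O(1)$. ∎

## D Proof of Theorem 3

The stack $s^i$ of arm $i$ now lists the starting levels of the unit rises it still needs, followed by entries $\infty$. Samples change it as in Section B.2. For $M\ge0$, let $W_i(s,M)$ be the Type II value with margin $\Delta_i$ and $\lambda=(\bar w_i-M)^+$. If $s$ has $n$ finite entries, then by (6),
$$W_i(s,M)=T_{s_1}\cdots T_{s_n}(\bar w_i-M)^+.$$
By (4), $W_i(s^i,M)>0$ exactly when $M<I_i$. Lemma 8 holds for every $M$, which is Whittle's condition. We now follow Whittle (1980).

The function $M\mapsto M+W_i(s^i,M)$ is convex, has slopes in $[0,1]$, and equals $M$ for $M\ge I_i^+$. Its right derivative is thus the distribution function of a random variable $Z_i\in[0,I_i^+]$, and
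$$M+W_i(s^i,M)=\mathbb E\max\{M,Z_i\}.$$
Take the $Z_i$ independent. Let $V=\mathbb E\max_iZ_i$, which is a bounded function of the $K$ stacks. Let $M_i=\max_{j\ne i}Z_j$, with $M_i=0$ if $K=1$. For every $i$,
$$V=\mathbb E\big[M_i+W_i(s^i,M_i)\big].\tag{9}$$

*Any algorithm.* Sampling arm $i$ does not change the law of $M_i$. By (9) and Lemma 8, $V$ minus the number of samples is a supermartingale. Moreover $V\ge0$, and $V\ge\bar w_i$ whenever $s^i$ is empty. So an algorithm with $\mathbb E[\tau]<\infty$ has expected utility at most the initial value of $V$. Any other algorithm has expected utility $-\infty$.

*The index policy.* When it samples arm $i$, we have $I_i>0$ and $M_i\le I_i$ almost surely. For $M<I_i$, (5) gives $W_i=\mathsf MW_i-1$ at $s^i$. By continuity, this also holds at $M=I_i$. So the supermartingale is a martingale, and $\mathbb E[\tau]<\infty$ because $V$ is bounded.

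When the policy returns $K+1$, all $Z_i$ vanish and $V=0$. When it returns $i$, we have $M_i\le I_i=\bar w_i$ and $V=\bar w_i$. Its expected utility therefore equals the initial value of $V$. ∎
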